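# A Short Proof of the Frozen-Reference Bound for Range-Calibrated GFlowNets

Claude

*Autonomous unpublished manuscript*

## Abstract

Range-Calibrated GFlowNets weight each object exponentially in its rank against a random reference sample. Their main theorem bounds the distance between the resulting target and its population counterpart. The original proof cites the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality with Massart's sharp constant, which contains nearly all of the difficulty. We prove the whole theorem, including that inequality, from finite sums and one-variable calculus. We add an explicit amount of mass to the reference measure and sum over disjoint events. The amount is chosen so that the worst threshold is known in advance and is handled by one application of Hoeffding's lemma. The proof invokes no martingale theory, saddle-point or minimax argument, or Pinsker inequality. All constants are preserved, for arbitrary reference measures and tied scores.

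## 1 Introduction

A Range-Calibrated GFlowNet (RC-GFN) is trained to sample from a target $\widehat p$ whose log weights are $\lambda$ times empirical ranks (Anonymous, 2027). The ranks come from $m$ reference draws. Theorem A.3 of that paper gives one event, of probability at least $1-\delta$, on which all ranks are accurate and $\widehat p$ is close to the population target $p^*$ for every $\lambda$. Passing from ranks to targets is elementary. A complete proof of the rank estimate faces two issues.

**Issue 1. The rank estimate is the DKW–Massart inequality.** The first assertion of the theorem is this inequality for finitely supported laws, and the general case follows from that one by a limit. Citing Massart (1990) therefore leaves the main step unexplained. A union bound over score levels would introduce the number of levels and weaken the theorem.

**Issue 2. One parameter must serve every threshold.** At a single threshold, the required bound follows by choosing an exponential tilt (Hoeffding, 1963). Reeve (2024) links the tilts at all thresholds through one parameter. The technical part of that proof is to show that a suitable value exists, which is done by constructing a saddle point.

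We reverse the order of these choices. We first decide which tilt the worst threshold should have, and then solve a linear equation for the parameter. Our contributions are the following.

- We give the parameter in closed form and verify it using the convexity of $\theta/(e^\theta-1)$ (Proposition 2). This is the main simplification.
- We deduce the sharp uniform rank bound by a finite change of measure (Proposition 3).
- We recover every assertion of the RC-GFN theorem (Theorem A.2). The same two-point inequality gives both the rank bound and the Kullback–Leibler (KL) bound. No cited result is used without proof.

## 2 Related Work

### 2.1 Uniform bounds for empirical distribution functions

Dvoretzky et al. (1956) proved the uniform bound with an unspecified leading constant. Massart (1990) obtained the sharp constant by a long analytic argument. Reeve (2024) gave a much shorter proof through a reverse martingale, removed a restriction from the one-sided bound, and obtained local refinements.

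Le Boudec (2026) gives an elementary proof, described in its abstract as simpler and less technical than Reeve's continuous-time argument. We could consult only part of that abstract. Our step-by-step comparison is therefore with Reeve's proof, we cannot exclude overlap with Le Boudec's, and we claim no priority for avoiding continuous time.

Our argument builds on Reeve's. The likelihood ratio in Proposition 3 is Reeve's martingale, up to normalization. Splitting according to the last violation is the standard proof of the maximal inequality of Ville (1939) and Doob. Our convexity fact is equivalent to $\log(1+z)>2z/(2+z)$ for $z>0$, which is also one ingredient of Reeve's saddle-point lemma. What we add is the explicit parameter and the reduction to a single instance of Hoeffding's lemma.

### 2.2 Perturbation of exponential weights

The sharp hyperbolic-tangent bound on total variation (TV) appears in Cohen & Fausti (2023), in terms of Hilbert's projective metric. The quadratic KL bound is a form of Hoeffding's lemma. Anonymous (2027) proves the TV, KL and set-mass bounds by three separate calculations. We keep that paper's reduction from targets to ranks, but obtain the TV bound from the set-mass bound and the KL bound from an inequality already needed for the ranks.

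## 3 Rank Bounds by Adding Mass

### 3.1 Preliminaries

Let $\mathcal X$ be a finite nonempty set, $R:\mathcal X\to\mathbb R$ any score, and $\mu$ any probability measure on $\mathcal X$. Fix $m\ge1$ and let $Y=(Y_1,\dots,Y_m)$ have the product law $\mu^m$. Write

$$
\widehat\mu(S)=\frac1m\,\#\{j:Y_j\in S\},\qquad L_x=\{y:R(y)<R(x)\}.
$$

The population and empirical ranks are $\Phi(x)=\mu(L_x)$ and $\widehat\Phi(x)=\widehat\mu(L_x)$. For finite $\lambda\ge0$, the rewards and targets are

$$
R^*=e^{\lambda(\Phi-1)},\qquad \widehat R=e^{\lambda(\widehat\Phi-1)},\qquad
p^*=\frac{R^*}{\sum_yR^*(y)},\qquad \widehat p=\frac{\widehat R}{\sum_y\widehat R(y)}. \tag{1}
$$

### 3.2 Two-point inequality

We begin with the two-point case of Hoeffding's (1963) lemma. Its usual proof does not require $t\le1$.

**Proposition 1.** For all $t\ge0$ and $\theta\ge0$,

$$
\log\big(1+t(e^\theta-1)\big)\le t\theta+\theta^2/8. \tag{2}
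$$

*Proof.* The left side vanishes at $\theta=0$. Its derivative in $\theta$ is $w=te^\theta/(1+t(e^\theta-1))$, which equals $t$ at $\theta=0$. Its second derivative is $w(1-w)\le1/4$. Integrate twice. □

### 3.3 Choice of the added mass

Let $f(\theta)=\theta/(e^\theta-1)$ for $\theta>0$. The function $h(\theta)=(\theta-2)e^\theta+\theta+2$ satisfies $h(0)=h'(0)=0$ and $h''(\theta)=\theta e^\theta$. Hence $h$ and $h'$ are positive for $\theta>0$, and

$$
f'(\theta)=-\frac{h'(\theta)}{(e^\theta-1)^2}<0,\qquad
f''(\theta)=\frac{e^\theta h(\theta)}{(e^\theta-1)^3}>0. \tag{3}
$$

**Proposition 2.** Let $\epsilon>0$ and put $a=-\epsilon/f'(4\epsilon)>0$. For every $t>0$,

$$
(t+\epsilon)\log(1+a/t)\ \ge\ \log(1+a)+2\epsilon^2. \tag{4}
$$

*Proof.* Substitute $t=a/(e^\theta-1)$ with $\theta>0$. The left side becomes

$$
(t+\epsilon)\theta=af(\theta)+\epsilon\theta.
$$

This is convex in $\theta$, and its derivative vanishes at $\theta=4\epsilon$ by the choice of $a$. Its minimum is therefore $4\epsilon s+4\epsilon^2$, where $s=a/(e^{4\epsilon}-1)$. Proposition 1 at $(s,4\epsilon)$ says that $\log(1+a)\le4\epsilon s+2\epsilon^2$, which gives (4). □

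### 3.4 Nested sets

**Proposition 3.** For fixed sets $S_1\subseteq\dots\subseteq S_K\subseteq\mathcal X$ and $\epsilon>0$,

$$
\Pr\big(\widehat\mu(S_k)>\mu(S_k)+\epsilon\ \text{ for some }k\big)\le e^{-2m\epsilon^2}. \tag{5}
$$

*Proof.* A set of measure zero almost surely receives no draws, so we may assume that every $t_k=\mu(S_k)$ is positive. Let $E_k\subseteq\mathcal X^m$ consist of the samples for which $k$ is the largest index with $\widehat\mu(S_k)>t_k+\epsilon$. These sets partition the event in (5). With $a$ from Proposition 2, define the measures

$$
\nu_k=\mu+a\,\mu(\,\cdot\mid S_k).
$$

Each has total mass $1+a$. It equals $(1+a/t_k)\mu$ on $S_k$ and $\mu$ elsewhere. A sample in $E_k$ has more than $m(t_k+\epsilon)$ entries in $S_k$, so (4) gives, for the product measures,

$$
\nu_k^m(E_k)\ \ge\ (1+a/t_k)^{m(t_k+\epsilon)}\mu^m(E_k)\ \ge\ (1+a)^me^{2m\epsilon^2}\mu^m(E_k). \tag{6}
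$$

Membership in $E_k$ depends only on the counts in $S_k,\dots,S_K$, so it can still be decided after merging $S_k$ into a single point. After this merging, $\nu_k$ and $\nu_1$ are the same measure: both give mass $t_k+a$ to $S_k$ and agree with $\mu$ outside it. Thus $\nu_k^m(E_k)=\nu_1^m(E_k)$. Summing (6) over the disjoint sets $E_k$ yields

$$
(1+a)^me^{2m\epsilon^2}\sum_k\mu^m(E_k)\ \le\ \sum_k\nu_1^m(E_k)\ \le\ (1+a)^m.
$$

Divide by $(1+a)^me^{2m\epsilon^2}$. □

### 3.5 Finite-reference accuracy

The sets $L_x$ are nested, whether or not scores are tied, and so are their complements. Applying Proposition 3 to both families gives

$$
\Pr\Big(\max_x|\widehat\Phi(x)-\Phi(x)|>\epsilon\Big)\le2e^{-2m\epsilon^2}. \tag{7}
$$

The rest of the argument is deterministic. Theorem A.2 converts (7) into the reward, likelihood-ratio, KL, TV and set-mass bounds. In particular, with probability at least $1-\delta$,

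$$
\mathrm{TV}(\widehat p,p^*)\le\tanh\left(\lambda\sqrt{\frac{\log(2/\delta)}{8m}}\right)\qquad\text{for all finite }\lambda\ge0.
$$

## 4 Discussion

Adding mass $a$ to a set of probability $t$ multiplies its weights by $e^\theta$, where $\theta=\log(1+a/t)$. Hoeffding's bound for a single set uses the tilt $\theta=4\epsilon$, whatever the value of $t$. Our choice of $a$ makes the threshold with this tilt the least favorable one. This explains why an entire nested family obeys the same bound as one set.

Table 1 compares complete proofs. The middle column is the original argument with its citation of DKW–Massart replaced by Reeve's proof.

Table 1: Ingredients of the two proofs. Lemma numbers refer to Reeve (2024).

| Step | Anonymous (2027) with Reeve (2024) | This paper |
|---|---|---|
| Uniformity over thresholds | Reverse martingale, Doob's inequality and endpoint cases (Lemmas 1, 2, 7) | One sum over disjoint events |
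| Common parameter | Analysis in both variables, an implicit function lemma and a fixed point (Lemmas 3, 4) | $a=-\epsilon/f'(4\epsilon)$ and convexity of $f$ |
| Exponent $2\epsilon^2$ | Inversion of binary KL (Lemmas 5, 6) and a Pinsker-type inequality | Proposition 1 |
| Target KL bound | A separate variance calculation | Proposition 1 again |
| Target TV bound | A chord bound and an optimization | Consequence of the odds bound |

Reeve's additional work also gives bounds on subintervals and a sharper exponent, neither of which the RC-GFN theorem uses. Our savings do not come from the finiteness of $\mathcal X$. Corollary A.3 extends Proposition 3 to every distribution on the real line.

## 5 Conclusion

The frozen-reference theorem follows from Hoeffding's two-point inequality, the convexity of $\theta/(e^\theta-1)$ and a finite change of measure. Fixing the worst-case tilt first turns the search for a saddle point into a linear equation. The resulting proof is self-contained and loses nothing in constants or generality.

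## A Theory

### A.1 Setup

We keep the notation of Section 3.1. For strictly positive distributions $p,q$ on $\mathcal X$, write

$$
\mathrm{TV}(p,q)=\max_{A\subseteq\mathcal X}|p(A)-q(A)|,\qquad D_{\mathrm{KL}}(p\|q)=\mathbb E_p\log(p/q).
$$

### A.2 From ranks to targets

**Lemma A.1** (Bounded tilts)**.** Let $p$ be a strictly positive distribution on $\mathcal X$, let $d:\mathcal X\to[-c,c]$ with $c\ge0$, and put $q=pe^d/\mathbb E_pe^d$. Then

$$
\max_x\left|\log\frac{q(x)}{p(x)}\right|\le2c, \tag{8}
$$

$$
\max\{D_{\mathrm{KL}}(p\|q),D_{\mathrm{KL}}(q\|p)\}\le\min\{2c,c^2/2\}, \tag{9}
$$

$$
\mathrm{TV}(p,q)\le\tanh(c/2). \tag{10}
$$

Moreover, for every $A\subseteq\mathcal X$, with $\alpha=p(A)$,

$$
\frac{\alpha}{\alpha+(1-\alpha)e^{2c}}\le q(A)\le\frac{\alpha e^{2c}}{1-\alpha+\alpha e^{2c}}. \tag{11}
$$

*Proof.* The hypothesis is symmetric in $p$ and $q$, since $p=qe^{-d}/\mathbb E_qe^{-d}$.

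Both $d$ and $\log\mathbb E_pe^d$ lie in $[-c,c]$, and their difference is $\log(q/p)$. This gives (8), and averaging gives the bound $2c$ in (9).

Write $d=2cV-c$ with $0\le V\le1$, and let $t=\mathbb E_pV$. Convexity gives $e^{2cV}\le1+V(e^{2c}-1)$, so Proposition 1 yields

$$
D_{\mathrm{KL}}(p\|q)=\log\mathbb E_pe^{2cV}-2ct\le\log\big(1+t(e^{2c}-1)\big)-2ct\le c^2/2.
$$

Symmetry completes (9).

Let $\beta=q(A)$. Summing $q(x)p(y)\le e^{2c}p(x)q(y)$ over $x\in A$ and $y\notin A$ gives the odds bound

$$
\beta(1-\alpha)\le e^{2c}\alpha(1-\beta). \tag{12}
$$

Solving (12) and its symmetric counterpart for $\beta$ gives (11).

Finally, put $u=\sqrt{\beta(1-\alpha)}$ and $v=\sqrt{\alpha(1-\beta)}$. The arithmetic–geometric mean inequality gives $u+v\le1$. Inequality (12) says $u\le e^cv$, or equivalently $u-v\le(u+v)\tanh(c/2)$. Hence

$$
\beta-\alpha=(u-v)(u+v)\le\tanh(c/2).
$$

Symmetry gives (10). □

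**Theorem A.2** (Theorem A.3 of Anonymous, 2027)**.** For $\delta\in(0,1)$, let

$$
\epsilon_m(\delta)=\sqrt{\frac{\log(2/\delta)}{2m}},\qquad c=\lambda\epsilon_m(\delta).
$$

There is an event of probability at least $1-\delta$ on which, for all finite $\lambda\ge0$ at once,

$$
\begin{aligned}
\max_x|\widehat\Phi(x)-\Phi(x)|&\le\epsilon_m(\delta),\\
\max_x|\log\widehat R(x)-\log R^*(x)|&\le c,\\
\max_x\left|\log\frac{\widehat p(x)}{p^*(x)}\right|&\le2c,\\
\max\{D_{\mathrm{KL}}(p^*\|\widehat p),D_{\mathrm{KL}}(\widehat p\|p^*)\}&\le\min\{2c,c^2/2\},\\
\mathrm{TV}(\widehat p,p^*)&\le\tanh(c/2).
\end{aligned}
$$

On the same event, every $A\subseteq\mathcal X$ satisfies $|\widehat p(A)-p^*(A)|\le\tanh(c/2)$, and (11) holds with $\alpha=p^*(A)$ and $q=\widehat p$.

*Proof.* Take the event defined by the first inequality. It involves neither $\lambda$ nor $A$, and by (7) it fails with probability at most $2e^{-2m\epsilon_m(\delta)^2}=\delta$. On this event, the function

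$$
d=\log\widehat R-\log R^*=\lambda(\widehat\Phi-\Phi)
$$

takes values in $[-c,c]$, which is the second inequality. By (1), $\widehat p=p^*e^d/\mathbb E_{p^*}e^d$. Lemma A.1 supplies the remaining assertions. □

### A.3 Distributions on the real line

The next statement is not needed for Theorem A.2. It shows that Section 3 proves the full DKW–Massart inequality, in the unrestricted one-sided form due to Reeve (2024).

**Corollary A.3** (DKW–Massart inequality)**.** Let $F_m$ be the empirical distribution function of $m$ independent draws from any distribution function $F$ on $\mathbb R$. For every $\epsilon>0$, each of the events $\{\sup(F_m-F)>\epsilon\}$ and $\{\sup(F-F_m)>\epsilon\}$ has probability at most $e^{-2m\epsilon^2}$.

*Proof.* A finite set $Q\subset\mathbb Q$ cuts the line into finitely many intervals, with each cut point assigned to the interval on its left. Take these intervals as the points of $\mathcal X$. Proposition 3, applied to the half-lines $(-\infty,z]$ with $z\in Q$ or to their complements, gives the two bounds with the supremum restricted to $Q$. As $Q$ increases to $\mathbb Q$, the restricted events increase to the stated ones, because $F_m-F$ is right-continuous. □
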